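# Optimal Inapproximability of Rectangle Rule Lists and Access Control Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Firewalls, routers and interpretable classifiers are often specified by an ordered list of rules, of which the first match applies. With two fields, every rule is a rectangle and the list paints a picture. Applegate et al. (SODA 2007) showed how to compress a list of $n$ such rules to within a factor $O(\min\{n^{1/3},\mathrm{OPT}^{1/2}\})$ of the shortest equivalent list. It has remained open whether a substantially better ratio is possible.

We prove that both exponents are optimal. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $n^{1/3-\varepsilon}$ or $\mathrm{OPT}^{1/2-\varepsilon}$ for any $\varepsilon>0$. The result holds with two colors, both for general rectangles and for the prefix rules of access control lists. The proof uses a uniform sampling bound to create an approximation gap. We then transfer the gap to the plane, with a layout of circuits in which unused gates cost almost nothing. The proof does not use the PCP theorem.

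## 1 Introduction

The length of a rule list [19] largely determines how useful it is. A short list can be read and audited by a person, and it fits in the small associative memory of a router. Replacing a list with the shortest equivalent one is therefore a basic task in both machine learning and networking.

The first difficult case has two fields, such as the source and destination address of a packet, or two numerical features of a dataset. Each condition is then a rectangle. Applegate et al. [2] studied this problem for arbitrary rectangles (*rectangle rule lists*) and for pairs of address prefixes (*access control lists*). They proved that the first version is NP-hard, and gave $O(\min\{n^{1/3},\mathrm{OPT}^{1/2}\})$-approximations for both.

This leaves a wide gap. To our knowledge, neither a better exponent nor a superconstant lower bound has been published. Related geometric problems suggest that much better algorithms might exist. For instance, covering a rectilinear polygon with rectangles, with no overwriting, has a sublogarithmic approximation [15].

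One step of our proof resembles a tool designed to make rule lists easier to find. Pellegrina and Vandin [18] bound the number of short rule lists by a quantity that does not depend on the amount of data. They conclude that one random sample represents all these lists at once, and most sharply for events of small probability. We apply a similar union bound to an exponentially large sample, indexed by the partial assignments of a formula. It shows that no small set of features can encode more than a few partial assignments, and this is the source of our gap.

*Contributions.* We determine the polynomial-time approximability of both problems, up to an arbitrarily small change in the exponent.

- We prove that it is NP-hard to decide whether a list of $n$ prefix rules can be shortened to $n^{2/3+\eta}$ prefix rules, or needs $n^{1-\eta}$ rules even when arbitrary rectangles are allowed (Theorem 4.10).
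- We deduce that the exponents $1/3$ and $1/2$ of [2] cannot be improved unless $\mathrm P=\mathrm{NP}$ (Corollary 4.11).
- We introduce a multi-scale encoding of monotone circuits by pictures. Apart from full rows and columns, a list pays essentially only for the gates that it uses. This property makes the exponents tight.

## 2 Related Works

We review algorithms for shortening rule lists, then lower bounds, and then the origins of our tools.

Exact algorithms are known for prefix rules on one field [11], and for restricted two-field lists [20]. Applegate et al. [2] solve the two-color case in which every rectangle spans the full width or height of the picture. Their general approximation is built on this case. In their bound, $n$ is the length of the input list. For prefix rules we disregard factors polynomial in the address length, which is logarithmic in our instances. Heuristics such as [9, 16] work well on real classifiers, but have no better worst-case guarantee.

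Among lower bounds, Hancock et al. [14] showed that shortest decision lists are hard to approximate when the number of features grows with the input. That argument does not apply to two fields. In the plane, covering a rectilinear polygon with rectangles is APX-hard [4].

Our reduction passes through the problem of finding a smallest set accepted by a monotone circuit [1, 10]; see [8, 12] for recent accounts. Charikar et al. [6] proved polynomial hardness for it under a planted dense subgraph conjecture. Umans [21] used dispersers to obtain polynomial NP-hardness when the function is monotone but the circuit may contain negations. We need a circuit without negations and an almost maximal gap, and we prove this step in full.

The sampling argument resembles the counting approach of [18]. Representing a string by a few random positions is the idea of a Bloom filter [5], and our derandomization follows the use of dispersers in [21]. Marx [17] used hash families inside monotone circuits to prove parameterized inapproximability. Composing a circuit with itself is a standard way to amplify a gap (see, e.g., [1]), and feeding its output back is familiar from target set selection [7]. We build lists from the first rule down, as in the "pick-up-sticks" procedure of [2], and we view a picture as a weaving of rods, as in [3].

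## 3 Preliminaries

A *picture* assigns a color in $\{0,1\}$ to each pixel of a square grid whose side is a power of two. A *line* is a row or a column. A *rule* is a pair $(Q,b)$, where $Q$ is an axis-parallel rectangle of pixels and $b$ is a color. It is a *prefix rule* if both sides of $Q$ are dyadic intervals, that is, sets of coordinates with a given binary prefix.

A *rule list* is a sequence of rules followed by a default rule, whose rectangle is the whole grid. Its *length* is the number of non-default rules. The list *draws* the picture in which each pixel has the color of the first rule containing it. For example, a black frame on a white background is drawn by two rules: a white inner rectangle, followed by a black outer one.

For a picture $P$, let $\mathrm{OPT}_r(P)$ be the minimum length of a list that draws $P$. Let $\mathrm{OPT}_p(P)\ge \mathrm{OPT}_r(P)$ be the minimum for lists of prefix rules.

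**Definition 3.1.** In *rectangle rule list minimization*, we are given a list of length $n$ and seek a shortest list that draws the same picture. In *access control list minimization*, both lists consist of prefix rules. We write $\mathrm{OPT}$ for the optimum of the problem under discussion.

A *monotone circuit* has AND and OR gates of fan-in two. We write $[M]=\{1,\dots,M\}$, and identify an input $z\in\{0,1\}^M$ with the set $Z=\{a:z_a=1\}$. Each wire goes from its *tail* to its *head*.

## 4 The Reduction

We reduce from 3-SAT. In Section 4.1 we use sampling to obtain a monotone circuit with $M$ inputs. It either accepts a very small set, or rejects all sets of size at most $M/2$.

In Section 4.2 we encode a tree of copies of this circuit in a tile of side roughly $t$, and we repeat the tile $t\times t$ times. A full line of the resulting picture passes through $t$ tiles. All such lines together therefore cost only about $t^2$ rules.

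In Section 4.3 we count the further rules needed in each tile. There are very few if the formula is satisfiable, and almost $t$ otherwise. The optimum is thus about $t^2$ or about $t^3$. Section 4.4 sets the parameters.

### 4.1 Sampling Bounds for Rule Lists

Let $\varphi$ be a 3-CNF formula with $\nu$ variables and no repeated clauses. Let $Y$ be the set of binary strings of length between $1$ and $\nu$, so that $|Y|<2^{\nu+1}$. Let $M\ge\max\{\nu,2\}$ be a power of two.

A *sample* $\Gamma$ assigns to each $y\in Y$ a nonempty set $\Gamma(y)\subseteq[M]$. We view this set as an instance with $M$ binary features. For $Z\subseteq[M]$, consider the rule list that predicts $0$ if some feature outside $Z$ is present, and predicts $1$ by default. It predicts $1$ on $\Gamma(y)$ exactly when $\Gamma(y)\subseteq Z$. For small $Z$ this event is rare on random instances. We need it to be rare on the sample, for all such $Z$ simultaneously.

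**Definition 4.1.** A sample is *representative* if, for every $Z\subseteq[M]$ with $|Z|\le M/2$, fewer than $M^2$ strings $y\in Y$ satisfy $\Gamma(y)\subseteq Z$.

**Lemma 4.2.** Let each $\Gamma(y)$ consist of $\nu+2$ independent uniform draws from $[M]$, and let any $M^2$ of the sets $\Gamma(y)$ be independent. Then $\Gamma$ is representative with probability at least $1-2^{M-M^2}$.

*Proof.* Fix $Z$ with $|Z|\le M/2$. Each string has $\Gamma(y)\subseteq Z$ with probability at most $2^{-\nu-2}$. The probability that some $M^2$ strings all do so is at most $(|Y|\,2^{-\nu-2})^{M^2}\le 2^{-M^2}$. A union bound over the at most $2^M$ sets $Z$ gives the claim. ∎

As in [18], the cost of the union bound does not depend on the size of the sample. This is why the threshold $M^2$ stays polynomial although $Y$ is exponentially large.

Such a sample also has a short description: evaluate a random polynomial of degree less than $M^2$ at distinct points of the field with $M^{\nu+2}$ elements. This suffices for a randomized reduction. The following explicit version makes the reduction deterministic.

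**Lemma 4.3.** If $M^2\le 2^{\nu+1}$, there is a representative sample such that $\Gamma(y)$ is computable in time $\nu^{O(1)}$ and $|\Gamma(y)|\le D$. Here $D=\nu^{O(1)}$ does not depend on $M$.

Put $k=\nu D$. We encode an assignment by the union of the sets $\Gamma(y)$ over its nonempty prefixes $y$, which has size at most $k$. A set of size $M/2$ contains the encodings of only a few prefixes. The next result shows that these can be searched without using negations.

**Theorem 4.4.** Let $2k\le M$ and $M^2\le2^{\nu+1}$. In time $M^{O(1)}$, with an absolute exponent, one can construct a monotone circuit $C$ with inputs $[M]$ such that:

1. if $\varphi$ is satisfiable, then $C$ accepts a set of size at most $k$;
2. otherwise, $C$ rejects every set of size at most $M/2$.

The output of $C$ is an AND gate with no outgoing wires.

Both proofs are in the Appendix.

### 4.2 From Circuits to Pictures

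Fix such a circuit $C$ and an integer $c\ge1$, and let $t=M^c$.

*The tree of copies.* Turn each input of $C$ into an OR gate with two new incoming wires. The circuit now has $g$ gates and $2g$ wires. For every OR gate, call one incoming wire *lower* and the other *upper*. Give the gates distinct ranks in $[g]$, so that the output has rank $1$ and ranks decrease along wires.

Take one copy of this circuit for each address $\alpha\in[M]^d$, where the *depth* $d$ ranges from $0$ to $c$. The children of $\alpha$ are the copies $\alpha a$ with $a\in[M]$. Add one further gate $\bot$, which plays the role of the constant false. Attach the new wires of copy $\alpha$ as follows.

- The lower wire of every input gate has tail $\bot$.
- If $d<c$, the tail of the upper wire of input $a$ is the output of copy $\alpha a$. We call this wire a *link*.
- If $d=c$, the upper wire of every input gate has tail $\bot$.

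Finally, add a *return wire* $\rho$ from the output of the root copy to $\bot$. A wire and a gate are *neighbors* if the gate is the head or the tail of the wire.

*Intervals.* Number the copies $0,1,2,\dots$ in preorder. Let $m_\alpha$ be the number of $\alpha$ multiplied by $6g+6$. For a gate $v$ of rank $r$ in copy $\alpha$, write $m=m_\alpha$ and assign the following intervals.

| Object | Interval |
|---|---|
| the gate $v$ | $[m-3r,\ m+3r]$ |
| each wire into $v$, if $v$ is an AND gate | $[m-3r-1,\ m+3r+1]$ |
| the lower wire, if $v$ is an OR gate | $[m-3r-1,\ m+3r-1]$ |
| the upper wire, if it is not a link | $[m-3r+1,\ m+3r+1]$ |
| the upper wire, if it is the link from $\alpha a$ | $[m-3r+1,\ m_{\alpha a}+1]$ |

The wire $\rho$ gets $[-1,1]$. The gate $\bot$ gets $[-H,H]$, where $H$ is a multiple of $3$ larger than the absolute value of every other endpoint. The ends of gates are multiples of $3$, and the ends of wires are not.

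We say that $y$ *covers* an end of $x$ if $x$ and $y$ are neighbors and that end lies in the interval of $y$. There is one exception: we declare that $\rho$ covers both ends of $\bot$, and that $\bot$ covers neither end of $\rho$. The table gives three properties.

- **(P1)** A link has its upper end covered by its tail and its lower end covered by its head. Every other wire has both ends covered by its tail. Every wire has an end that its head does not cover.
- **(P2)** Each wire into an AND gate covers both ends of the gate. The lower wire of an OR gate covers exactly its lower end, and the upper wire covers exactly its upper end.
- **(P3)** A link covers only the lower end of its tail, which is an AND gate. No other wire covers an end of its tail.

*Bands.* Every gate becomes a *band* of consecutive rows, and every wire becomes a band of consecutive columns. A band in a copy of depth $d$ consists of $M^{c-d}$ disjoint *pairs* of adjacent lines. The bands $\bot$ and $\rho$ have $t$ pairs each.

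Each pair has an *upper* and a *lower* line, whose *heights* are the upper and lower end of the band's interval. The *natural color* is $1$ for upper rows and lower columns, and $0$ for lower rows and upper columns.

*Types.* The *type* of a band records the depth of its copy, the last symbol of the copy's address (if any), and the gate or wire that it copies. The bands $\bot$ and $\rho$ have their own types. Bands of one type are placed consecutively, in the preorder of their copies.

We pad the result to a $w\times w$ square, where $w$ is a power of two. The padding rows and the padding columns form two more types. Each depth contributes $O(gt)$ lines. Hence, with $T$ the number of types,

$$w=O(cgt),\qquad 3g\le T=O(cMg).\tag{1}$$

*Colors.* A row type and a column type meet in a rectangle, called a *block*. The block is *active* if some band of the first type is a neighbor of some band of the second. Inactive blocks have color $0$.

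In an active block, a pixel has color $1$ exactly when the height of its row exceeds the height of its column. The only exception is the block of $\bot$ and $\rho$, where each pixel has the natural color of its column.

This defines the *tile*. The picture $P$ is a $t\times t$ array of identical tiles. Within a tile, the rectangle where two neighbors meet is their *crossing*.

**Lemma 4.5.**

1. Let $x,y$ be neighbors, and let $\lambda$ be a line of $x$. If $y$ covers the end of $x$ corresponding to $\lambda$, then each pixel of $\lambda$ in the crossing has the natural color of its line in $y$. Otherwise, each has the natural color of $\lambda$.
2. Let $x\ne\bot$ be a band, and consider an active block that it passes through. The part of $x$ in this block consists of at most one crossing and at most two monochromatic rectangles.

*Proof.* (1) For $\bot$ and $\rho$ the claim holds by definition. In every other crossing, an upper line has its natural color where it meets a line of smaller height. A lower line has its natural color where it meets a line of greater height.

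If $y$ covers the height of $\lambda$, this applies to both lines in each pair of $y$. Otherwise, note that the intervals of neighbors intersect. So $\lambda$ is either an upper line higher than all of $y$, or a lower line lower than all of $y$.

(2) Let $J_\alpha$ be the smallest interval containing the intervals of copy $\alpha$ and of its descendants. The descendants are consecutive in preorder, and every endpoint is within $3g+1$ of some $m_\beta$ with $\beta$ in the subtree of $\alpha$. So the intervals $J_\alpha$ at any one depth are disjoint and increase in preorder. In particular, the bands of one type have disjoint, increasing intervals.

We claim that a gate $v$ and a wire $e$ that meet in an active block are either neighbors or have disjoint intervals. If $v=\bot$ or $e=\rho$, they are neighbors, since being a neighbor of $\bot$ or $\rho$ depends only on the type.

Otherwise, let $e$ belong to copy $\alpha$. Because the block is active, there is a copy $\beta$ of the same depth as $\alpha$ for which one of the following holds:

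- $v$ belongs to $\beta$ and is a neighbor of the wire of $\beta$ that corresponds to $e$;
- $e$ is the link into an input $a$, and $v$ is the output of $\beta a$.

If $\beta=\alpha$, then $v$ and $e$ are neighbors. If not, their intervals lie in the disjoint intervals $J_\beta$ and $J_\alpha$. This proves the claim.

A band $x\ne\bot$ has at most one neighbor of each type. By the claim, the other bands that it meets in the block form an initial segment with smaller heights and a final segment with greater heights. Each segment meets $x$ in a monochromatic rectangle. ∎

### 4.3 Complexity of the Picture

We now bound the length of the lists that draw $P$ in terms of the sets accepted by $C$.

#### 4.3.1 Upper bounds to the length

We construct lists by appending rules. A pixel is *open* if no rule chosen so far contains it. We may append a rectangle whenever all its open pixels have the same color in $P$, and we give the rule that color. When no pixel is open, the list draws $P$.

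We use two operations, each applied identically to all tiles.

- A *patch* appends the same rectangle in every tile. An interval within a tile splits into at most $2\log_2 w$ dyadic intervals, so a patch costs $O(t^2\log^2w)$ prefix rules.
- *Lifting* a line of the tile appends the $t$ full lines of $P$ that contain its copies. This costs $t$ prefix rules.

Every construction begins by patching the at most $T^2$ inactive blocks.

Once the crossing of $\bot$ and $\rho$ has no open pixel, we can finish with a *sweep*, which lifts the lines of all bands in order of decreasing height. When a row is lifted, its open pixels lie in columns of smaller height, so they have color $1$. Likewise, the open pixels of a column have color $0$ when it is lifted. The sweep is therefore valid, and it costs at most $2tw$ rules.

**Lemma 4.6.** In polynomial time one can construct a list of prefix rules that draws $P$ and whose length $n$ satisfies
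$$t^3\le n=O\bigl(t^2(t+T^2)\log^2w+tw\bigr).$$

*Proof.* Patch the inactive blocks. Then patch separately each of the $2t$ columns in the crossing of $\bot$ and $\rho$, and sweep. ∎

This list is the output of the reduction. To do better, a list must lift the columns of $\rho$ whole, and the circuit controls when this is possible.

Call a band $y$ *cleared* if, for every neighbor $x$, each open pixel of their crossing has the natural color of its line in $x$. A cleared band stays cleared as more rules are appended.

**Lemma 4.7.** Suppose that the inactive blocks have been patched. Let $x\neq\bot$ be a band with an end such that every neighbor covering this end either is cleared or has no open pixel in its crossing with $x$. Then $x$ can be cleared by lifting half of its lines and using at most $3T$ patches.

*Proof.* First patch the at most $2T$ monochromatic rectangles given by Lemma 4.5(2). All open pixels of $x$ now lie in its crossings, of which there are at most $T$.

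Let $\lambda$ be a line of $x$ that corresponds to the given end. In a crossing with a neighbor that covers this end, the open pixels of $\lambda$ have the natural color of $\lambda$, by hypothesis. In the other crossings, the same holds by Lemma 4.5(1). We may therefore lift all these lines.

The remaining open pixels of $x$ lie on the lines of the opposite end. Let $y$ be a neighbor, and apply Lemma 4.5(1) again. If $y$ covers the opposite end, each open pixel of the crossing already has the natural color of its line in $y$. If it does not, these pixels all have one color, and we patch the crossing. ∎

**Theorem 4.8.** If $C$ accepts a set $Z$ with $|Z|\le k$, where $k\ge2$, then
$$\mathrm{OPT}_p(P)=O\bigl(t^2T^2k^c\log^2w+tw\bigr).$$

*Proof.* Patch the inactive blocks. Consider the copies whose address uses only symbols of $Z$. There are at most $2k^c$ of them. We clear their outputs in order of decreasing depth.

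At depth $c$, the crossings of the output with its two incoming wires contain eight pixels in total. Patch these pixels one by one. By (P3), no other neighbor covers the upper end of the output, so Lemma 4.7 clears it.

For smaller depths, Lemma 4.7 permits the following steps.

- A wire can be cleared once its tail is cleared, by (P1).
- An AND gate can be cleared once both incoming wires are cleared, using its upper end and (P3).
- An OR gate can be cleared once one incoming wire is cleared, using the end covered by that wire, (P2) and (P3).

Suppose that the outputs of the children $\alpha a$ with $a\in Z$ are cleared. We clear their links, and then the input gates of $\alpha$ that belong to $Z$. Next, in topological order, we clear every gate of $\alpha$ that is true on input $Z$, together with the incoming wires that it needs. These gates include the output of $\alpha$.

Eventually the output of the root is cleared. The columns of $\rho$ pass through only two active blocks, which are its crossings with this output and with $\bot$. In both, every open pixel has the natural color of its column. We lift all columns of $\rho$, and then sweep.

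We have cleared at most $3g\cdot2k^c\le 2Tk^c$ bands, so the number of patches is $O(T^2k^c)$. Each line of the tile was lifted at most twice. ∎

#### 4.3.2 Lower bounds to the length

The lower bound applies to arbitrary rectangles, with no assumption that the list respects tiles or bands.

**Theorem 4.9.** If $C$ rejects every set of size at most $M/2$, then
$$\mathrm{OPT}_r(P)\ge t^3/2^{c+3}.$$

*Proof.* Suppose that a list of length $K<t^3/2^{c+3}$ draws $P$. We find a set of pixels that no rule can be the first to meet.

Each non-default rule has at most four corner pixels. Fix a tile that contains at most $4K/t^2$ of them. Call a pair of lines *marked* if it contains a corner pixel within this tile. A pixel marks at most one pair of rows and one pair of columns. So the number of marked pairs is at most $8K/t^2<(M/2)^c$.

Working from the leaves upward, call a copy *broken* if all pairs of one of its bands are marked, or if more than $M/2$ of its children are broken. A broken copy of depth $d$ has at least $(M/2)^{c-d}$ marked pairs in its subtree. In the first case this holds because each of its bands has $M^{c-d}$ pairs. In the second it follows by induction, since the subtrees of different children have disjoint bands.

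It follows that the root is not broken. The bands $\bot$ and $\rho$ have $M^c$ pairs each, so they also contain unmarked pairs.

Call a copy *intact* if neither it nor any of its ancestors is broken. In an intact copy $\alpha$, evaluate $C$ on the set $\{a:\alpha a\text{ is broken}\}$, which is empty at depth $c$. This set has size at most $M/2$, so the output is false.

Let $U$ consist of $\bot$, the false gates of the intact copies, and all wires whose head and tail are both among these gates. In particular $\rho\in U$. We claim that

$$\text{every end of every band in }U\text{ is covered by a neighbor in }U.\tag{2}$$

For wires this is (P1), and both ends of $\bot$ are covered by $\rho$. For the other gates we use (P2). A false AND gate has at least one incoming wire in $U$. A false OR gate that is not an input has both incoming wires in $U$. A false input gate has its lower wire from $\bot$, and its upper wire from $\bot$ or from the output of an intact child. So both of its wires are in $U$ as well. This proves (2).

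Choose one unmarked pair in each band of $U$. For any two neighbors in $U$, the chosen pairs meet in a $2\times2$ square of the fixed tile. Let $F$ be the union of these squares. Lemma 4.5(1) has two consequences.

- Every square contains both colors, because one of any two neighbors covers an end of the other.
- Every chosen line contains pixels of $F$ of both colors, by (2).

Let $Q$ be the rectangle of the first rule that meets $F$, possibly the default rule. All pixels of $Q\cap F$ receive the color of this rule, so $Q\cap F$ is monochromatic in $P$.

Take a square that $Q$ meets. Since $Q$ cannot contain the whole square, it meets exactly one of its two rows, or exactly one of its two columns. Let $\lambda$ be that line. The two lines of a pair are adjacent, so a side of $Q$ lies on $\lambda$, and the endpoints of this side are corner pixels.

This side meets the tile. Because the pair is unmarked, neither endpoint lies in the tile. Hence $Q$ contains all pixels of $\lambda$ in the tile. These include pixels of $F$ of both colors, a contradiction. ∎

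### 4.4 Inapproximability Guarantees

The size of $C$ enters the bounds above only through a fixed power of $M$, which does not grow with $c$. Taking $c$ large therefore gives the exact exponents.

**Theorem 4.10.** For every $\eta>0$, given a list of $n$ prefix rules that draws a two-color picture $P$, it is NP-hard to distinguish between
$$\mathrm{OPT}_p(P)\le n^{2/3+\eta}\qquad\text{and}\qquad \mathrm{OPT}_r(P)\ge n^{1-\eta}.$$

*Proof.* We may assume $\eta<1/6$. Let $c$ be a constant to be chosen below. Given $\varphi$, let $M$ be the least power of two with $M\ge(2k)^c$, so that $M=\nu^{O(c)}$. Formulas of bounded size can be solved directly, so we assume that $\nu$ is large in terms of $c$. Then $M^2\le2^{\nu+1}$.

Construct $C$ by Theorem 4.4, and output the list of Lemma 4.6. This takes polynomial time.

We have $g\le M^{\kappa_0}$ for an absolute constant $\kappa_0$, and $k^c\le M$. Put $\kappa=2\kappa_0+5$. By (1) and Lemma 4.6,
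$$M^{3c}\le n\le M^{3c+\kappa}.$$
If $\varphi$ is satisfiable, Theorem 4.8 gives
$$\mathrm{OPT}_p(P)\le M^{2c+\kappa}\le n^{2/3+\kappa/(3c)}.$$
Otherwise, Theorem 4.9 gives
$$\mathrm{OPT}_r(P)\ge M^{3c-1}\ge n^{(3c-1)/(3c+\kappa)}\ge n^{1-(\kappa+1)/(3c)}.$$
Since $\kappa$ does not depend on $c$, any $c\ge(\kappa+1)/(3\eta)$ proves the theorem. ∎

**Corollary 4.11.** Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, neither rectangle rule list minimization nor access control list minimization has a polynomial-time algorithm with approximation ratio
$$\max\{n^{1/3-\varepsilon},\ \mathrm{OPT}^{1/2-\varepsilon}\}.$$

*Proof.* We may assume $\varepsilon<1/3$. Apply Theorem 4.10 with $\eta=\varepsilon/4$. In the first case, such an algorithm returns a list of length at most
$$\max\bigl\{n^{1+\eta-\varepsilon},\ n^{(2/3+\eta)(3/2-\varepsilon)}\bigr\}\le n^{1+3\eta/2-2\varepsilon/3}<n^{1-\eta}.$$
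In the second case, no list of this length exists. The algorithm would therefore distinguish the two cases. ∎

Together with [2], this identifies $n^{2/3}$ as the threshold for efficient compression. If the optimum is polynomially smaller than $n^{2/3}$, their algorithm shortens the list by a polynomial factor. Slightly above $n^{2/3}$, it is NP-hard to tell the list from one that can hardly be shortened at all.

Our picture has polynomially many pixels, so the bound in terms of $\mathrm{OPT}$ also holds when the input is a bitmap. Equivalently, it holds for labeled datasets with two numerical features, when the goal is a shortest error-free list whose conditions are conjunctions of threshold tests.

## 5 Conclusions

We showed that the approximation exponents obtained in 2007 for rectangle rule lists and two-field access control lists are optimal, unless $\mathrm P=\mathrm{NP}$. A uniform sampling bound produces the gap. A tree of circuits with geometrically decreasing band widths then carries it to the plane, with an arbitrarily small loss in the exponent.

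Our result does not exclude improvements by subpolynomial factors. The lower bound extends to any larger number of fields, by adding fields on which the color does not depend. The right exponents for three or more fields remain to be determined.

## A Appendix

### A.1 Proofs of Section 4.1

We use the following special case of the extractors of Guruswami, Umans and Vadhan.

**Theorem A.1 ([13], Theorem 1.5).** For integers $\ell\ge 2\mu\ge2$, there is a polynomial-time computable map $E:\{0,1\}^{\ell}\times\{0,1\}^{\sigma}\to\{0,1\}^{\mu}$, with $\sigma=O(\log \ell)$, that has the following property. If $X$ has min-entropy at least $2\mu$ and $S$ is uniform and independent of $X$, then $E(X,S)$ is within total variation distance $1/4$ of uniform.

*Proof of Lemma 4.3.* Take $\ell=\nu+1$ and $\mu=\log_2M$, and identify $\{0,1\}^\mu$ with $[M]$. Encode $y\in Y$ injectively as $\bar y=y\,1\,0^{\nu-|y|}$, and define
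$$\Gamma(y)=\{E(\bar y,s):s\in\{0,1\}^{\sigma}\}.$$
Then $|\Gamma(y)|\le2^\sigma=\nu^{O(1)}$.

Suppose that $M^2$ strings satisfy $\Gamma(y)\subseteq Z$, where $|Z|\le M/2$. Let $X$ be uniform on their encodings, so that it has min-entropy $2\mu$. Then $E(X,S)$ always lies in $Z$. Its distance from uniform is at least $1/2$, which contradicts Theorem A.1. ∎

*Proof of Theorem 4.4.* Consider an input $Z$ with $|Z|\le M/2$. Let $L_i$ be the set of strings of length $i$ all of whose nonempty prefixes $y$ satisfy $\Gamma(y)\subseteq Z$. Since $\Gamma$ is representative, $|L_i|<M^2$.

We construct a circuit that, on every such input, accepts exactly when $L_\nu$ contains a satisfying assignment. This gives part 2. For part 1, let $Z$ be the union of the sets $\Gamma(y)$ over the nonempty prefixes $y$ of a satisfying assignment. Then $|Z|\le k\le M/2$, and the assignment lies in $L_\nu$.

*Tables.* Choose a prime $p$ with $\nu M^4<p\le2\nu M^4$. For $s\in\mathbb F_p$, let $h_s(y)=\sum_j y_js^j$. Two distinct strings of the same length collide for at most $\nu$ values of $s$. Hence, for each $i$, some $h_s$ is injective on $L_i$. The circuit will not need to know which one.

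The *table* of $L_i$ consists of the bits
$$A_i(s,u,j,b)=\mathbf 1\bigl[\exists y\in L_i:\ h_s(y)=u\text{ and }y_j=b\bigr],$$
for $s,u\in\mathbb F_p$, $j\in[i]$ and $b\in\{0,1\}$.

*Queries to a table.* Let $\psi(y,z)$ be a circuit of AND and OR gates over the literals $y_j,\neg y_j$, the variables $z_a$, and constants. Obtain $\psi_{s,u}$ by replacing $y_j$ with $A_i(s,u,j,1)$ and $\neg y_j$ with $A_i(s,u,j,0)$. We claim that

$$\mathbf 1\bigl[\exists y\in L_i:\psi(y,z)=1\bigr]=\bigwedge_{s}\bigvee_{u}\Bigl(\bigl(A_i(s,u,1,0)\vee A_i(s,u,1,1)\bigr)\wedge\psi_{s,u}\Bigr).\tag{3}$$

Suppose first that $y\in L_i$ satisfies $\psi$. For each $s$, take $u=h_s(y)$. Every literal that is true for $y$ is replaced by a true table entry. By monotonicity $\psi_{s,u}=1$, and also $A_i(s,u,1,y_1)=1$. So the right side holds.

Conversely, suppose that the right side holds, and consider an $s$ for which $h_s$ is injective on $L_i$. The corresponding $u$ is the hash of exactly one $y\in L_i$. The substituted entries are then exactly the values of the literals of $y$, so $\psi(y,z)=1$. This proves (3).

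The right side of (3) is a monotone circuit of size $O(p^2|\psi|)$ in the table and $z$.

*Computing the tables.* The first table is
$$A_1(s,u,1,b)=[h_s(b)=u]\wedge\bigwedge_{a\in\Gamma(b)}z_a .$$
The entry $A_{i+1}(s',u',j,b)$ is obtained from the table of $L_i$ by applying (3) to
$$\psi(y,z)=\bigvee_{\beta\in\{0,1\}}\Bigl([h_{s'}(y\beta)=u']\wedge[(y\beta)_j=b]\wedge\bigwedge_{a\in[M]}\bigl([a\notin\Gamma(y\beta)]\vee z_a\bigr)\Bigr).$$
Each bracket is a polynomial-time predicate of $y$ alone. It therefore has a circuit of size $M^{O(1)}$, whose negations can be moved to the variables $y_j$ by De Morgan's laws. Thus $\psi$ has the required form. A last application of (3), to $L_\nu$ and $\psi=\varphi$, gives the output.

There are at most $2\nu^2p^2$ table entries. Each is computed once, from the preceding table and $z$, with $M^{O(1)}$ gates. The total size and the construction time are therefore $M^{O(1)}$.

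*Normal form.* Take the OR of the output with $z_1\wedge\dots\wedge z_M$. This changes nothing on sets of size at most $M/2$. The circuit now accepts $[M]$ and rejects $\emptyset$, so constants can be eliminated. Finally, append an AND gate whose two incoming wires both come from the previous output. ∎
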